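# A Short Stability Proof for the Mean Dynamics of Distributed Principal Subspace Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li, Scaglione and Manton decentralized the Oja and normalized Oja rules by storing one row of the estimate at each sensor and computing inner products with $K$ rounds of average consensus. Their main result is that, for large $K$, the associated ordinary differential equation (ODE) has a stable, nearly orthonormal steady state close to the principal subspace. This paper gives one elementary proof for both rules, assuming symmetric weights and an eigenvalue gap at the dimension being tracked. In a suitable rotating frame the ODE contracts a Euclidean ball. This gives existence, local uniqueness and exponential stability of a steady class of bases, with explicit error bounds. We also show that the published statements need corrections: the error radius must be divided by the eigenvalue gap, the orthonormality bounds do not hold for every solution, and the basis may keep rotating inside its class. All results concern the ODE, not the stochastic recursion.

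**Index Terms**—Average consensus, contraction, distributed algorithm, gossiping, Oja's flow, subspace tracking.

## I. INTRODUCTION

Many array processing methods begin by estimating the dominant eigenvectors of a covariance matrix. Let $r_t\in\mathbb C^N$ be a zero-mean stationary signal with covariance

$$R=\mathbb E[r_tr_t^H]=U\Lambda U^H+U_\perp\Lambda_\perp U_\perp^H\ne0 .$$

Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_N\ge0$, and $U=[u_1,\dots,u_p]$ holds orthonormal eigenvectors for $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. When each entry of $r_t$ is measured by a different sensor, the inner products needed to track $U$ are only available approximately. The question is whether the tracking rule tolerates this error.

### A. Problem Statement

A subspace estimate $Y\in\mathbb C^{N\times p}$ matters only through its class $[Y]=\{YQ: Q\text{ unitary}\}$. We measure the distance between classes by

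$$d(Y,V)=\min_{Q\text{ unitary}}\|Y-VQ\|_F .$$

We prove the main result of [1]: with enough consensus rounds, the mean dynamics has a stable class near $[U]$ whose members are nearly orthonormal. In [1] this result is spread over Lemmas 4.1 and 4.2 for one eigenvector, Lemma 5.1 and the discussion following it for a subspace, and Lemma 6.1 for randomized gossip.

### B. Previous Works

The centralized rules come from [2]–[4]. The singular values and the domain of attraction of Oja's flow were analyzed in [5], and more recently in [6]. Our Lemma 4.1 and Corollary 5.3 adapt those arguments. The consensus error of the decentralized power method was studied in [7], where it reduces to the perturbation of a Hermitian matrix.

The only analysis known to us of the ODEs considered here is that of [1]. It makes a rank-one approximation of the consensus error, estimates the norm separately for each rule, and appeals to the persistence of hyperbolic equilibria. Its argument for subspaces is informal. The obstacle is that $UQ$ is a centralized equilibrium for every unitary $Q$, so these equilibria are not hyperbolic, except in the real case with $p=1$. One remedy is the general theory of relative equilibria [8]. Another is to work on a quotient manifold, as Absil *et al.* [9] did for the centralized Oja field. Our splitting of the Jacobian into three blocks is theirs.

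We avoid both constructions by adding a skew-Hermitian term to the ODE. It is well known that such a term only rotates the basis [6, Sec. II-C]. Using it to remove a degeneracy is the idea behind DeTurck's trick [10] and the freezing method [11], and the resulting contraction argument is standard [12]. Our contribution is a linear choice of this term for which a single inequality proves the convergence theorem for both rules. The proof uses Banach's fixed point theorem and elementary facts about ODEs and matrices. It uses no lemma of [1].

### C. Corrections to the Published Statements

Three points in [1] cannot be kept literally. Section VII gives a counterexample for each.

1. The radius in [1, Lemma 4.2] must be divided by $\lambda_1-\lambda_2$. The printed radius changes when $R$ is rescaled, whereas the equilibria do not. When $\lambda_1-\lambda_2\ge1$, our bound implies the printed one.
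2. The interval in [1, Lemma 4.1] applies to the principal equilibrium, but not to every equilibrium. Likewise, [1, Lemma 5.1] holds for all orthonormal initial values when $R$ is nonsingular, as its proof tacitly assumes, but can fail otherwise.
3. For $p>1$, the steady state is a class, and it need not contain a stationary matrix.

In addition, a complex eigenvector can be a sink only up to its phase.

### Notation and Outline

The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms, $\odot$ is the Hadamard product, and $\langle X,Y\rangle=\Re\operatorname{tr}(X^HY)$. Derivatives $Df$ are real-linear, and their norms are those induced by $\|\cdot\|_F$. We put $J=\mathbf 1\mathbf 1^T/N$, $\lambda_{N+1}=0$ and $g=\lambda_p-\lambda_{p+1}$.

Section II states the model, and Section III bounds the consensus error. Section IV contains the main theorem. Sections V and VI apply it to deterministic and randomized consensus, and Section VII presents the examples. The appendices contain the proofs.

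## II. PROBLEM SETUP IN A STATIC NETWORK

*Assumption 1:* The weight matrix $W$ is symmetric and doubly stochastic, and $0<\mu:=\|W-J\|<1$.

In [1], $\lambda_2(W)$ is taken to be the dominant eigenvalue of $W-J$, so $\mu$ is the quantity written there as $\lambda_2(W)$.

After $K$ rounds, node $i$ replaces a sum $\sum_jx_j$ by $\sum_jA_{ij}x_j$, where $A=NW^K$. With $P=YY^H$, the ODEs associated with the two algorithms [1, Secs. IV-A and V-B] are

$$\dot Y=F(Y):=\Phi(Y)Y,\qquad \Phi(Y)=A\odot\big[(1+\theta)R-(A\odot P)R-\theta(A\odot R)P\big].\tag{1}$$

We consider exactly these two cases:

- the *Oja rule*, with $\theta=0$ and $p=1$;
- the *normalized Oja (NOja) rule*, with $\theta=1$ and $1\le p\le N$.

Since $\Phi$ depends on $Y$ only through $P$,

$$F(YQ)=F(Y)Q\quad\text{for unitary }Q.\tag{2}$$

*Assumption 2:* The gap $g=\lambda_p-\lambda_{p+1}$ is positive.

## III. ERROR OF THE AVERAGE CONSENSUS PROTOCOL

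In this section and the next, $A$ may be any real symmetric matrix. Put

$$E=A-\mathbf 1\mathbf 1^T,\qquad\varepsilon=\|E\|.$$

For the static network, $\varepsilon=N\mu^K$. A subscript $0$ indicates the centralized case $E=0$. Thus

$$\Phi_0=(I-P)R+\theta R(I-P),\qquad F_0(Y)=\Phi_0(Y)Y,\qquad F_0(U)=0 .$$

*Property 1:* For every $X\in\mathbb C^{N\times N}$, we have $\|E\odot X\|\le\varepsilon\|X\|$ and $\|E\odot X\|_F\le\varepsilon\|X\|_F$.

The first bound, due to Schur [13, Ch. 5], holds because $E\odot X$ is a submatrix of $E\otimes X$. The second holds because $|E_{ij}|\le\varepsilon$.

*Lemma 3.1 (Consensus Error):* Let $\Delta=\Phi-\Phi_0$. Then

$$\|\Delta(Y)\|\le(1+\theta)(2+\varepsilon)\,\varepsilon\lambda_1\max(1,\|Y\|^2).\tag{3}$$

If $\varepsilon\le1$ and $\|Y\|\le2$, then also

$$\|DF(Y)-DF_0(Y)\|\le74\,\varepsilon\lambda_1.\tag{4}$$

*Proof:* See Appendix A. ∎

## IV. STABILITY ANALYSIS

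We begin with orthonormality, which requires no gap.

*Lemma 4.1 (Stability of $Y^HY$):* Let $\ell>0$ and $\varepsilon\le\ell/(10\lambda_1)$. Suppose that a solution of (1) starts with rank $p$ and satisfies $Y^HRY\succeq\ell\,Y^HY$ for as long as it exists. Then it exists for all $t\ge0$, and

$$\limsup_{t\to\infty}\|I-Y^HY\|\le2.7\,\varepsilon\lambda_1/\ell .$$

*Proof:* See Appendix A. ∎

The main result follows. No attempt is made to optimize its numerical constants.

*Theorem 4.1 (Convergence):* Let Assumption 2 hold, and suppose that

$$\varepsilon\le\frac{g^2}{1500\sqrt p\,\lambda_1^2}.\tag{5}$$

Put $r=g/(200\lambda_1)$. There are a matrix $V_*$ and a skew-Hermitian matrix $\Omega_*$ such that $V_*e^{t\Omega_*}$ solves (1), with the following properties.

1. *Accuracy:*
$$\|V_*-U\|_F\le\delta:=3(1+\theta)\sqrt p\;\frac{\varepsilon\lambda_1}{g}<r .$$
2. *Stability:* If $\|Y(0)-U\|_F\le r$, the solution of (1) exists for all $t\ge0$ and
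$$d(Y(t),V_*)\le e^{-3gt/4}\,\|Y(0)-V_*\|_F .$$
3. *Orthonormality:*
$$\|I-V_*^HV_*\|\le2.8\,\varepsilon\lambda_1/\lambda_p .$$

*Proof:* See Appendix B. ∎

By (2), the class $[V_*]$ is therefore exponentially stable, and it attracts every solution with $d(Y(0),U)\le r$. In particular, it is the only invariant class within distance $r$ of $[U]$.

The idea of the proof is to replace $F$ by

$$f(V)=F(V)-V\Omega(V),\qquad\Omega(V)=\frac g2\,(U^HV-V^HU).\tag{6}$$

The new term leaves the motion of the class $[V]$ unchanged, but it damps the directions along the class, in which $F_0$ is neutral. The nodes do not compute this term. It is used only in the analysis.

## V. EIGENVECTOR AND SUBSPACE TRACKING VIA AVERAGE CONSENSUS

Throughout this section, Assumption 1 holds and $\varepsilon=N\mu^K$. Under Assumption 2, condition (5) is satisfied for all sufficiently large $K$.

### A. Principal Eigenvector

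The next statement is the corrected form of [1, Lemmas 4.1 and 4.2].

*Corollary 5.1:* Consider the Oja rule.

1. If $N\mu^K\le0.09$, every nonzero equilibrium $v$ with $v^HRv>0.9\lambda_1\|v\|^2$ satisfies
$$1-3N\mu^K<\|v\|^2<1+3N\mu^K.\tag{7}$$
2. Under Assumption 2 and (5), the vector $v_*=V_*$ is a Lyapunov stable equilibrium. It satisfies (7) and
$$\|v_*-u_1\|\le\frac{3N\mu^K\lambda_1}{\lambda_1-\lambda_2}.$$
Every solution with $d(Y(0),u_1)\le r$ converges to $e^{i\phi}v_*$ for some real $\phi$. If $R$ and $u_1$ are real, then $v_*$ is real and is a sink of the ODE on $\mathbb R^N$.

*Proof:* See Appendix C. ∎

### B. Principal Subspace

For the NOja rule, Theorem 4.1 provides the stable class anticipated in [1, Sec. V-B], at distance at most $6\sqrt p\,N\mu^K\lambda_1/g$ from $[U]$. The bound of [1, Lemma 5.1] takes the following form.

*Corollary 5.2:* Under Assumption 2 and (5),

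$$\|I-V_*^HV_*\|_F\le2.8\,\frac{\lambda_1}{\lambda_p}\sqrt p\,N\mu^K .$$

If instead $R$ is nonsingular and $N\mu^K\le\lambda_N/(10\lambda_1)$, then every solution starting with rank $p$ satisfies

$$\limsup_{t\to\infty}\|I-Y^HY\|_F\le2.7\,\frac{\lambda_1}{\lambda_N}\sqrt p\,N\mu^K .$$

*Proof:* Apply Theorem 4.1, or Lemma 4.1 with $\ell=\lambda_N$, and use $\|X\|_F\le\sqrt p\,\|X\|$ for $p\times p$ matrices. ∎

For bounded eigenvalue ratios, both bounds are $\mathcal O(N^{3/2}\mu^K)$ because $p\le N$. For fixed $p$ they improve to $\mathcal O(N\mu^K)$.

The algorithms in [1] start from an orthonormal matrix, which need not be close to $[U]$. Almost every such starting point is also covered.

*Corollary 5.3 (Initialization):* Let Assumption 2 hold. Fix $Y_0$ with $Y_0^HY_0=I$ and $U^HY_0$ invertible. For either rule and all sufficiently small $\varepsilon$, depending on $R$ and $Y_0$, the solution starting at $Y_0$ converges exponentially to $[V_*]$.

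*Proof:* See Appendix C. ∎

## VI. PRINCIPAL SUBSPACE TRACKING VIA RANDOMIZED GOSSIPING

Suppose that exchanges occur at Poisson rate $\rho$ during a sampling interval $T_s$. Their weight matrices are i.i.d. and independent of the clock. Assume that their mean $\overline W$ is symmetric and doubly stochastic, with $\lambda_2(\overline W)<1$.

As in [1, Sec. VI], we model this scheme by replacing $W^K$ in (1) with the expected product of the weight matrices. This model ignores the fluctuations of that product. It gives

$$A=N\sum_{k\ge0}e^{-\rho T_s}\frac{(\rho T_s)^k}{k!}\,\overline W^k=Ne^{-\rho T_s(I-\overline W)} .$$

*Corollary 6.1:* In this model, the results of Section V hold with $\mu^K$ replaced by $e^{-\rho T_s(1-\lambda_2(\overline W))}$.

*Proof:* The matrix $A$ is real and symmetric, and $\varepsilon=Ne^{-\rho T_s(1-\lambda_2(\overline W))}$. The proofs use nothing else about $A$. ∎

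This is [1, Lemma 6.1] with the constant in the exponent restored. The substitution made in its proof produces the same constant. If each exchange fails independently with probability $P_f<1$, replace $\rho$ by $(1-P_f)\rho$.

## VII. EXAMPLES

Take $N=3$, $z=(1,-1,0)^T$ and $W=J+\frac\mu2zz^T$, with $0<\mu\le1/2$. Put $Z=\operatorname{diag}(z)$ and $\kappa=\varepsilon/2$. Then $E=\kappa zz^T$, so $E\odot X=\kappa ZXZ$. Below, $e_3=(0,0,1)^T$, and $R$ is fixed as $K\to\infty$.

*1) The gap is needed in the radius:* Consider the Oja rule with $\lambda_1>\lambda_2$ and

$$u_1=(\cos\tfrac\pi8,\sin\tfrac\pi8,0)^T,\qquad u_2=(-\sin\tfrac\pi8,\cos\tfrac\pi8,0)^T,\qquad u_3=e_3 .$$

Then $Zu_1=(u_1-u_2)/\sqrt2$ and $Zu_2=-(u_1+u_2)/\sqrt2$. By (8) in Appendix A,

$$u_2^T\Delta(u_1)u_1=\varepsilon(\lambda_1+\lambda_2)/4+\mathcal O(\varepsilon^2).$$

We have $f(v_*)=0$ and $v_*-u_1=\mathcal O(\varepsilon)$. Expanding $f$ at $u_1$ with (10) and (11) in Appendix B gives

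$$u_2^Tv_*=\frac{\varepsilon(\lambda_1+\lambda_2)}{4(\lambda_1-\lambda_2)}+\mathcal O(\varepsilon^2).$$

So the radius in Corollary 5.1 is sharp up to an absolute constant. The printed radius $3\varepsilon\lambda_1+\mathcal O(\varepsilon^2)$ fails here whenever $\lambda_1-\lambda_2<1/12$.

*2) The norm bounds need a restriction:* Let $a=(1,1,0)^T/\sqrt2$ and $b=z/\sqrt2$, so that $Za=b$ and $Zb=a$. For the Oja rule with $R=10aa^T+bb^T+e_3e_3^T$ and real $x$,

$$F(xb)=x\big[1+10\kappa-(1+10\kappa^2)x^2\big]b .$$

There is thus an equilibrium with squared norm $1+5\varepsilon+\mathcal O(\varepsilon^2)$, which violates (7).

For the NOja rule with $p=2$ and the singular matrix $R=aa^T+e_3e_3^T$, the matrix $Y=[e_3,\ xb]$ solves (1) when

$$\dot x=\kappa x\big[2-(1+\kappa)x^2\big].$$

From the orthonormal initial value $x=1$ we get $x^2\to2/(1+\kappa)$. This limit does not approach $1$ as $K$ grows.

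*3) The basis can rotate forever:* Consider the NOja rule with $p=3$ and a nonsingular $R$ that does not commute with $Z^2$. Here $UU^H=I$, so (8) gives

$$\Delta(U)=-\kappa(Z^2R+ZRZ)+\mathcal O(\varepsilon^2).$$

By (9) in Appendix A, $Y^HF_0(Y)$ is always Hermitian when $\theta=1$. Hence the skew-Hermitian part of $V_*^HF(V_*)$ is

$$-\tfrac\kappa2\,U^H(Z^2R-RZ^2)U+\mathcal O(\varepsilon^2),$$

which is nonzero for large $K$. By uniqueness of the invariant class, (1) then has no equilibrium within distance $r$ of $[U]$.

## VIII. CONCLUSION

Given an eigenvalue gap and sufficiently accurate symmetric consensus, the mean dynamics of both distributed rules is a contraction near the principal subspace when viewed in a rotating frame. This proves the stability result of [1], with the necessary corrections and explicit constants. The argument requires neither a quotient manifold nor a persistence theorem.

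## APPENDIX A

*Proof of Lemma 3.1:* Let $B=(E\odot P)R+\theta(E\odot R)P$. The bracket in (1) equals $\Phi_0-B$, so

$$\Delta=E\odot\Phi_0-B-E\odot B.\tag{8}$$

Put $m=\max(1,\|Y\|^2)$. Both $\|P\|$ and $\|I-P\|$ are at most $m$. Hence $\|\Phi_0\|\le(1+\theta)\lambda_1m$, and Property 1 gives $\|B\|\le(1+\theta)\varepsilon\lambda_1m$. Applying Property 1 to (8) proves (3).

By (8), $F-F_0$ consists of the linear term $(1+\theta)(E\odot R)Y$ and at most six cubic terms. Each cubic term contains $R$ once, $Y$ or $Y^H$ three times, and $E$ once or twice. By the product rule and Property 1, its derivative has norm at most $3\|Y\|^2\varepsilon\lambda_1\le12\varepsilon\lambda_1$. The total is at most $(2+6\cdot12)\varepsilon\lambda_1$, which is (4). ∎

*Proof of Lemma 4.1:* The solution satisfies the linear equation $\dot Y=\Phi(Y(t))Y$, so it keeps rank $p$. With $G=Y^HY$ and $S=Y^HRY$,

$$Y^HF_0(Y)=(I-G)S+\theta S(I-G).\tag{9}$$

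Let $s>0$ be either the largest eigenvalue $s_+$ or the smallest eigenvalue $s_-$ of $G$. It is a locally Lipschitz function of time. At a time $t$ where it is differentiable, take a corresponding unit eigenvector $x$. The function $\tau\mapsto s(\tau)-x^HG(\tau)x$ has constant sign and vanishes at $t$, so $\dot s=x^H\dot Gx$. With the unit vector $y=Yx/\sqrt s$, equation (9) gives, almost everywhere,

$$\frac{d}{dt}\log s=2(1+\theta)(1-s)\,y^HRy+2\Re(y^H\Delta y).$$

We have $\ell\le y^HRy\le\lambda_1$, so $\varepsilon\le0.1$ and $\eta:=(2+\varepsilon)\varepsilon\lambda_1/\ell\le0.21$. By (3),

$$\begin{aligned}\frac{d}{dt}\log s_+&\le2(1+\theta)\ell\,\big[1-(1-\eta)s_+\big]&&\text{when }s_+\ge1,\\ \frac{d}{dt}\log s_-&\ge2(1+\theta)\ell\,\big[1-s_--\eta\max(1,s_+)\big]&&\text{when }s_-\le1 .\end{aligned}$$

The first inequality bounds $s_+$, so the solution exists for all $t\ge0$. It also gives $\limsup s_+\le1+\eta/(1-\eta)$. The second then gives $\liminf s_-\ge1-\eta/(1-\eta)$. Finally,

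$$\frac{\eta}{1-\eta}\le\frac{2.1}{0.79}\,\frac{\varepsilon\lambda_1}{\ell}\le2.7\,\frac{\varepsilon\lambda_1}{\ell}.$$

∎

## APPENDIX B

*Proof of Theorem 4.1:* Define $f$ by (6), and let $\mathcal B=\{V:\|V-U\|_F\le r\}$. Note that $g\le\lambda_p\le\lambda_1$. Hence $r\le1/200$, and (5) gives $\varepsilon\le g/(1500\lambda_1)$ and $\delta\le g/(250\lambda_1)<r$.

*Step 1: The field $f$ contracts $\mathcal B$.* Write any $H\in\mathbb C^{N\times p}$ as

$$H=U(H_1+H_2)+U_\perp H_3,$$

with $H_1$ Hermitian and $H_2$ skew-Hermitian. The three parts are orthogonal for $\langle\cdot,\cdot\rangle$. We have

$$f_0(V)=(I-VV^H)RV+\theta RV(I-V^HV)-V\Omega(V).$$

At $U$, the derivatives of these three terms in the direction $H$ are

$$U_\perp(\Lambda_\perp H_3-H_3\Lambda)-2UH_1\Lambda,\qquad-2\theta U\Lambda H_1,\qquad-gUH_2 .$$

When $\theta=0$ we have $p=1$, so $H_1$ commutes with $\Lambda$. For both rules, $L=Df_0(U)$ is therefore given by

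$$LH=-(1+\theta)U(H_1\Lambda+\Lambda H_1)-gUH_2+U_\perp(\Lambda_\perp H_3-H_3\Lambda).\tag{10}$$

Since $\Lambda\succeq\lambda_pI$ and $\Lambda_\perp\preceq\lambda_{p+1}I$,

$$\langle H,LH\rangle\le-2\lambda_p\|H_1\|_F^2-g\|H_2\|_F^2-g\|H_3\|_F^2\le-g\|H\|_F^2 .$$

On $\mathcal B$ we have $\|V\|\le2$. Each of the at most two cubic terms of $f_0$ has second derivative of norm at most $6\|V\|\lambda_1\le12\lambda_1$. The quadratic term $V\Omega(V)$ contributes at most $2g\le2\lambda_1$. Together with (4), this gives

$$\|Df(V)-L\|\le74\varepsilon\lambda_1+26\lambda_1\|V-U\|_F\le g/4\qquad(V\in\mathcal B).\tag{11}$$

Integrating $Df$ along a segment yields the key inequality

$$\langle V-V',\,f(V)-f(V')\rangle\le-\tfrac34\,g\,\|V-V'\|_F^2\qquad(V,V'\in\mathcal B).\tag{12}$$

*Step 2: The fixed point.* Since $f(U)=\Delta(U)U$ and $2+\varepsilon\le9/4$, inequality (3) gives $\|f(U)\|_F\le\frac34g\delta$. Taking $V'=U$ in (12),

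$$\langle V-U,f(V)\rangle\le-\tfrac34\,g\,\|V-U\|_F\big(\|V-U\|_F-\delta\big).\tag{13}$$

Thus $f$ points strictly inward on the boundary of $\mathcal B$, and the flow $\varphi_t$ of $f$ maps $\mathcal B$ into itself for all $t\ge0$. By (12), $\varphi_t$ has Lipschitz constant at most $e^{-3gt/4}$ on $\mathcal B$.

Banach's theorem gives a unique fixed point $V_*\in\mathcal B$ of $\varphi_1$. Each $\varphi_t(V_*)$ is also fixed by $\varphi_1$, and hence equals $V_*$. So $f(V_*)=0$, and (13) gives $\|V_*-U\|_F\le\delta$. This proves part 1.

*Step 3: Return to the original frame.* Given $Y(0)\in\mathcal B$, put $V(t)=\varphi_t(Y(0))$ and solve

$$\dot Q=\Omega(V(t))\,Q,\qquad Q(0)=I.$$

Since $\Omega$ is skew-Hermitian, $Q(t)$ is unitary. By (2) and (6),

$$\frac{d}{dt}(VQ)=f(V)Q+V\Omega(V)Q=F(V)Q=F(VQ).$$

Hence $Y=VQ$ is the solution of (1), and

$$d(Y(t),V_*)\le\|V(t)-V_*\|_F\le e^{-3gt/4}\|Y(0)-V_*\|_F.\tag{14}$$

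This proves part 2. The choice $Y(0)=V_*$ gives the solution $V_*e^{t\Omega_*}$, where $\Omega_*=\Omega(V_*)$.

*Step 4: Orthonormality.* For every $x\in\mathbb C^p$, we have $\|U^HV_*x\|\ge(1-r)\|x\|$ and $\|V_*x\|\le(1+r)\|x\|$. Since $R\succeq\lambda_pUU^H$,

$$V_*^HRV_*\succeq\lambda_p\Big(\frac{1-r}{1+r}\Big)^2V_*^HV_*\succeq0.98\,\lambda_pV_*^HV_* .$$

Apply Lemma 4.1 with $\ell=0.98\lambda_p$ to the solution $V_*e^{t\Omega_*}$, along which $\|I-Y^HY\|$ is constant. Since $2.7/0.98<2.8$, part 3 follows. ∎

## APPENDIX C

*Proof of Corollary 5.1:* For part 1, apply Lemma 4.1 to the constant solution $v$, with $\ell=v^HRv/\|v\|^2$.

The two bounds in part 2 come directly from Theorem 4.1. Let $D_i$ be the diagonal matrix formed from row $i$ of $A$. By (1),

$$v^HF(v)=v^H(A\odot R)v-\sum_i|v_i|^2\,(D_iv)^HR(D_iv),$$

which is real. But $v_*^HF(v_*)=\|v_*\|^2\Omega_*$ is purely imaginary. Hence $\Omega_*=0$ and $F(v_*)=0$.

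In Step 3 we now have $|\Omega(V(t))|\le g\|V(t)-v_*\|$. By (14),

$$\int_0^\infty|\Omega(V(t))|\,dt\le\tfrac43\|Y(0)-v_*\| .$$

So the phase $Q(t)$ converges, and $\|Y(t)-v_*\|\le3\|Y(0)-v_*\|$ for all $t\ge0$. Together with (2), this proves Lyapunov stability and convergence to a point.

If $R$ and $u_1$ are real, then $\Omega$ vanishes on $\mathbb R^N$, so $f=F$ there. The vector $v_*=\lim_{t\to\infty}\varphi_t(u_1)$ is then real. By Step 1, every eigenvalue of the real Jacobian $DF(v_*)$ has real part at most $-3g/4$. ∎

*Proof of Corollary 5.3:* First let $E=0$. By (9), the matrix $M=I-Y^HY$ obeys $\dot M=-(1+\theta)(MS+SM)$, so it remains zero. The ODE becomes $\dot Y=RY-YS$. Its solution is $Y=e^{tR}Y_0C(t)$, where $\dot C=-CS$ and $C(0)=I$. Eliminating $C$ gives

$$U_\perp^HY=e^{t\Lambda_\perp}\,U_\perp^HY_0\,(U^HY_0)^{-1}\,e^{-t\Lambda}\,U^HY=\mathcal O(e^{-gt}).$$

Every limit point of $Y(t)$ thus lies in $[U]$, and $d(Y(T),U)<r/2$ at some finite time $T$.

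Solutions depend continuously on $E$. For all sufficiently small $\varepsilon$, the solution of (1) starting at $Y_0$ therefore exists up to time $T$ and satisfies $d(Y(T),U)<r$. Theorem 4.1 and (2) apply from that time on. ∎
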